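# The Statistical Price of the In-Context Bias: A Law of Pretraining Example Design for Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can meet two related sentences inside one training example or in two different ones. Levine et al. (2022) showed that a simplified self-attention network is less expressive in the second case, by the equivalent of a few layers. We determine what the choice costs in *learning*, for all architectures at once. For training by noisy gradient updates, with any optimizer, batching and number of epochs, we characterize the minimax test loss of every assignment of sentences to examples. The result covers every bounded linear family of cross-sentence dependencies, and is tight up to absolute constants in the loss and in the noise level. When training on $n$ pairs retains $o(\log n)$ nats per sentence, a pair split between two examples is worth essentially one sentence and a single bit about the other. For a single dependency, the number of split pairs that replace one in-context pair is governed by its separation rank. Depth-$L$, width-$d_x$ self-attention computes dependencies for which this number is exponential in $Ld_x$, and no added depth or width in the learner reduces it.

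## 1 Introduction

Pretraining begins by dividing a corpus into examples. Sentences that share an example interact in the forward pass, and all others interact only through the weights. Levine et al. (2022) named the resulting asymmetry the *in-context bias*. For self-attention without softmax, and a single gradient step of size $\eta$, they compared the separation ranks of the two mechanisms and obtained a deficit of $0.5\log_3(1/\eta)$ layers. On this basis they proposed kNN-Pretraining, which places related sentences in the same example.

Their analysis left three questions open. Does the bias exist in other architectures? Can additional layers compensate for it? Does it limit what is learned, in addition to what can be expressed?

We answer all three by computing the best test loss that a given example design allows. The corpus consists of $n$ pairs of related sentences. Of these, $n_{\rm in}$ share an example and $n_{\rm out}$ are split. The learner is arbitrary, subject to one restriction: its updates are noisy, and one sentence moves them by at most $\mu$ noise standard deviations over the whole run. This is our form of the small learning-rate assumption. Some restriction is necessary, because a large noiseless model can copy the corpus into its weights and make the design irrelevant.

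For a single unknown dependency and constant $\mu$, the optimal excess loss is of order

$$\frac{1}{n_{\rm in}+n_{\rm out}/r},$$

up to a factor $n^{o(1)}$ on $n_{\rm out}$, and capped by the loss of an untrained model. The *exchange rate* $r$ is a property of the dependency alone, and it lies between two versions of the separation rank. The general result replaces $1/r$ by a set of matrices and holds for all $\mu$.

### 1.1 The in-context bias in existing work

Placing related documents in one context improves pretraining in practice (Caciularu et al., 2021; Yasunaga et al., 2022; Shi et al., 2024). Levine et al. (2022) also found that placing them in one *batch* does not give the same benefit. Their theory, which builds on Levine et al. (2020), concerns expressivity and gives no bound on test loss.

Noisy gradient updates are a standard model for lower bounds that hold in every architecture (Abbe & Sandon, 2020). They are also differentially private (Abadi et al., 2016; Bun & Steinke, 2016), so the closest mathematical results concern data divided between two parties. McGregor et al. (2010) bound the accuracy of private two-party inner products. Chakraborty et al. (2025) find minimax rates for a scalar correlation across two private servers. Amorino & Gloter (2025) treat coordinates that are privatized individually, a setting without the sums over examples that training uses.

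Hadar et al. (2019) bound the evidence for a correlation by a data-processing constant times the information communicated. For sentences $x,y$ that constant is at least $I(x;y)/H(x)$, so their inequality cannot show a gap larger than the entropy of a sentence. The gaps below can be exponential in that entropy. Our key lemma is a Hilbert-space counterpart of their tensorization argument, and it borrows the familiar device of revealing the two parties' inputs in opposite orders. Combining a Fisher information bound with the van Trees inequality is standard in constrained estimation (e.g., Barnes et al., 2020). We know of no earlier characterization for general dependencies under unrestricted interaction.

### 1.2 Pricing the in-context bias

Our contributions are the following.

- We characterize the minimax loss of every example design, by reducing an entire training run to a problem about one pair (Theorem 1).
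- We solve that problem when little is memorized: the weights carry about one bit of context (Theorem 2).
- We show that the separation rank measures a cost in data, and that this cost is exponential for deep self-attention (Proposition 1 and Corollary 2).

## 2 Theoretical analysis: The in-context bias of gradient training

Section 2.1 defines the learning problem, section 2.2 introduces the quantity that governs it, and section 2.3 states the results. All spaces are standard Borel and all maps are measurable.

### 2.1 The analyzed corpus and training procedures

**The corpus.** Let $\nu,\nu'$ be the laws of a first sentence $x$ and a second sentence $y$. We write $\mathbb E_\otimes$ for expectation when $x$ and $y$ are independent. A *family of dependencies* is a map $\psi(x,y)\in\mathbb R^D$ with

$$|\psi|\le B,\qquad \mathbb E_\otimes[\psi\mid x]=\mathbb E_\otimes[\psi\mid y]=0,\qquad \mathbb E_\otimes[\psi\psi^\top]=I .$$

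The corpus consists of $n\ge2$ independent pairs $(x_i,y_i)$, whose density with respect to $\nu\otimes\nu'$ is

$$p_\theta=p_0+\langle\theta,\psi\rangle,\qquad |\theta|\le \frac1{4B}. \tag{1}$$

Here $\theta$ is unknown, and $p_0$ is any known density with marginals $\nu,\nu'$ and values in $[\frac12,2]$. Thus $\frac14\le p_\theta\le\frac94$, and a single sentence carries no information about $\theta$.

**The design.** A *design* partitions the $2n$ sentence positions into training examples $E_1,E_2,\dots$ of any sizes. It is fixed before the sentences are drawn. A pair is *in-context* if its sentences share an example, and *split* otherwise.

**The training procedure.** In steps $t=1,\dots,T$ the learner observes

$$O_t=\sum_e g_{t,e}(O_{<t},E_e)+\xi_t, \tag{2}$$

where the $\xi_t$ are independent standard Gaussian vectors. The number of steps, the dimension and the functions $g_{t,e}$ are arbitrary. They may be chosen at random, independently of the corpus. The procedure has *budget* $\mu$ if

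$$\sum_t|g_{t,e}(o_{<t},E)-g_{t,e}(o_{<t},E')|^2\le\mu^2 \tag{3}$$

for every $e$, every history $o$, and all $E,E'$ that differ in one sentence. The *record* $O=(O_t)_t$ then holds at most $\mu^2/2$ nats about any one sentence given the others (Lemma 4).

For example, train any network for $k$ epochs with learning rate $\eta$. Clip per-example gradients to norm $G$, and add Gaussian noise of standard deviation $\sigma$ to each weight update. This is a procedure with

$$\mu=2\eta G\sqrt k/\sigma ,$$

whatever the depth and width. Momentum or Adam applied to the noisy gradients is also covered, as are adaptively chosen batches. Since $g_{t,e}$ may depend on $e$, the learner knows which sentences are related and may put them in the same batch.

**The loss.** From $O$ the learner outputs any conditional density $\hat q(y\mid x)$ with respect to $\nu'$. At test time, therefore, $x$ *is* in the context. The minimax excess cross-entropy of the design is

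$$\mathcal E_\mu=\inf_{\text{budget }\mu}\ \sup_\theta\ \mathbb E\iint p_\theta\log\frac{p_\theta}{\hat q}\,d\nu\,d\nu'.$$

### 2.2 A measure for dependencies learned across examples

A *probe* is a deterministic procedure on a corpus of just two examples, $x$ and $y$, which write to disjoint coordinates. Run it with $x$ and $y$ independent, and let $Z$ be its record. Its two *information matrices* are

$$\operatorname{Cov}\big(\mathbb E_\otimes[\psi\mid Z,x]\big)\qquad\text{and}\qquad \operatorname{Cov}\big(\mathbb E_\otimes[\psi\mid Z,y]\big).$$

They measure how much of the dependency can be computed from the weights and one sentence. Let $\mathcal K_\mu$ be the closed convex hull of the information matrices of all probes with budget $\mu$. Every $K\in\mathcal K_\mu$ satisfies $0\preceq K\preceq I$, and $I$ corresponds to seeing both sentences.

A simpler set involves no training. For a function $h(y)\in\{\pm1\}$, put

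$$T_\psi h(x)=\int\psi(x,y)h(y)\,d\nu'(y),\qquad K_h=\int (T_\psi h)(T_\psi h)^\top d\nu .$$

For balanced $h$, the matrix $K_h$ is the covariance of $\mathbb E_\otimes[\psi\mid x,h(y)]$. It describes seeing one sentence and one bit of the other. Define $K_h$ symmetrically for functions $h(x)$, and let $\mathcal K_{\rm bit}$ be the closed convex hull of all these matrices.

For a compact set $\mathcal K$ of positive semidefinite matrices, define

$$\mathcal R(\mathcal K)=\min_{K\in\mathcal K}\ \operatorname{tr}\big[(n_{\rm in}I+n_{\rm out}K)^{-1}\big], \tag{4}$$

where a singular matrix gives the value $+\infty$.

### 2.3 The statistical advantage of in-context training

**Theorem 1** (proof in appendices A and B). *There are absolute constants $c_1,c_2>0$ such that for every family (1), every design and every $\mu>0$,*

$$c_1\min\big\{\mathcal R(\mathcal K_{\sqrt2\mu}),\,B^{-2}\big\}\ \le\ \mathcal E_\mu\ \le\ c_2\min\Big\{\mathcal R'+\frac{B^2\mathcal R'^2}{\mu^2},\,B^{-2}\Big\},$$

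*where $\mathcal R'=\mathcal R(\mathcal K_{\mu/2})$. For $\mu\ge1$ the right side is at most $2c_2\min\{\mathcal R',B^{-2}\}$.*

The term $B^{-2}$ is the order of the loss without training. Up to constants, a design matters only through the number of pairs that it keeps together. Nothing substantial is gained by processing different split pairs jointly, apart from one final sum.

The next theorem evaluates the contribution of a split pair.

**Theorem 2** (proof in appendix C). *Let*

$$\Gamma=2\,(e^{2\mu^2}-1)\exp\big(\mu^2+2\mu\sqrt{\log n}\big).$$

*Theorem 1 remains true, with other absolute constants, when $\mathcal K_{\sqrt2\mu}$ is replaced by $\Gamma\,\mathcal K_{\rm bit}$ and $\mathcal K_{\mu/2}$ by $\min\{1,\mu^2\}\,\mathcal K_{\rm bit}$. The upper bound is attained in two training steps.*

If $1\le\mu=o(\sqrt{\log n})$, then $\Gamma=n^{o(1)}$. Within this factor, no architecture or number of epochs improves on storing one bit of one sentence and then training on the other. If $\mu\le1/\sqrt{\log n}$, then $\Gamma=O(\mu^2)$. Split pairs are then further discounted by the square of the learning rate, while in-context pairs keep their full weight in (4).

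*Proof sketch.* The Fisher information of the record is controlled by $\mathbb E\big|\mathbb E[\sum_i\psi(x_i,y_i)\mid O]\big|^2$. Bounding each pair separately and adding the results loses a factor $n$. The difficulty is that batch sums and repeated epochs couple all the pairs.

We color the examples red and blue so that many pairs are cut, and give each color half of the noise. The two colors are then independent given the refined record. Revealing the red sentences in one order and the blue sentences in the opposite order produces one orthogonal projection per pair, which annihilates all other pairs. Bessel's inequality then bounds the information in the whole run by a sum over probes. For Theorem 2, the little Grothendieck inequality replaces a probe by a single bit. ∎

## 3 Consequences for pretraining example design

Consider the four arrangements compared by Levine et al. (2022): neighbors or random sentences, grouped in-batch or in-context. Both in-batch variants have $n_{\rm in}=0$. Random packing with $k$ sentences per example has $\mathbb E\,n_{\rm in}<k$, however large the corpus is. Only neighbors in-context, which is kNN-Pretraining, makes $n_{\rm in}$ grow with $n$. We now compute what this is worth. Proofs are in appendix D, and $\asymp$ hides absolute constants.

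### 3.1 Learning an attention score

Let $x,y$ be uniform on $\{\pm1\}^d$ and let $\psi=x\otimes y$. The task is to learn a bilinear score $x^\top Wy$, so $D=d^2$ and $B=d$.

**Corollary 1.** *For every $\mu>0$,*

$$\mathcal R(\mathcal K_\mu)\asymp\frac{d^2}{n_{\rm in}+n_{\rm out}\min\{1,\mu^2/d\}} .$$

*For $\mu\ge1$, the loss $\mathcal E_\mu$ is of the order of the minimum of this quantity and $d^{-2}$.*

Even for this simple dependency, split pairs match in-context pairs only when the budget is large enough to memorize a constant fraction of a sentence.

### 3.2 Learning a dependency computed by deep self-attention

For $D=1$ we have $\mathcal K_{\rm bit}=[0,1/r]$, which defines the exchange rate $r=r(\psi)$. Theorem 2 then gives the formula in the introduction.

Let $\lambda$ be the largest singular value of $T_\psi:L^2(\nu')\to L^2(\nu)$. The squared singular values sum to one, so $\lambda^{-2}$ is the *stable* separation rank of $\psi$. Following Levine et al. (2022), $\varepsilon\text{-sep}(\psi)$ is the least number of products $u(x)v(y)$ whose sum is uniformly within $\varepsilon$ of $\psi$.

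**Proposition 1.** $\ \lambda^{-2}\ \le\ r(\psi)\ \le\ 2\pi(B+\tfrac12)^2\cdot\tfrac12\text{-sep}(\psi)$.

So the separation rank, introduced as a measure of expressivity, also prices data. To use the lower bound we need a network whose singular values are *all* small, which a high separation rank does not ensure.

**Corollary 2.** *Let $d\ge4$ be even and $3^{L-2}\ge d$. Let $x,y$ be uniform on the unit sphere of $\mathbb R^d$. The self-attention network of Levine et al. (2022), with two heads, depth $L$ and width $d_x=2d+2$, computes a dependency $\psi$ with $D=1$, $B=\sqrt2$ and*

$$r(\psi)\ge\binom{3^{L-2}}{d-2}\ge 3^{(d-2)(L-2-\log_3d)} .$$

*If $\mu\ge1$ and $\sqrt{\log n}+2\mu\le\sqrt{\log r(\psi)}$, then every design has*

$$\mathcal E_\mu\asymp\frac1{1+n_{\rm in}} .$$

With kNN-Pretraining, one gradient step on the output weight of this network reaches loss $O(1/n)$. When all pairs are split, the loss of every architecture stays above a constant. For $L\ge2\log_3d+4$, this persists up to a corpus size $e^{\Omega(Ld_x)}$ and a budget $\mu^2=\Omega(Ld_x)$.

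## 4 Discussion

Under noisy training, the in-context bias is a property of the training process and is present in every architecture. Its cost is paid in data or in memorization, and depth cannot substitute for either. A designer with limited context space gains the most by keeping together sentences whose dependency has a high stable separation rank.

The results have limits. The noise in (2) is an assumption, and we do not show that minibatch noise alone plays its role. The upper bounds use models built for the given family, so a standard Transformer may do worse. The densities in (1) are bounded above and below, which excludes deterministic relations. Examples are formed once, although batches may change freely. Finally, our argument uses two opposite orders, and a sharp law for dependencies among three or more sentences remains open.

## A Lower bound on the loss

We write $\|\cdot\|$ for the $L^2$ norm of a random vector.

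### A.1 Preliminaries

**Lemma 1.** *Color the examples red and blue. The record $O$ of a deterministic procedure with budget $\mu$ can be realized as a function of the record $Z$ of a procedure with budget $\sqrt2\mu$, in which the two colors write to disjoint coordinates. For any procedure with such disjoint coordinates, the density of $Z$ given the corpus has the form $a(z,\text{red sentences})\,b(z,\text{blue sentences})$.*

*Proof.* Let $Z_t^{\rm r}=\sqrt2\sum_{e\text{ red}}g_{t,e}+\xi^{\rm r}_t$, and define $Z_t^{\rm b}$ likewise with independent noise. Then $O_t=(Z_t^{\rm r}+Z_t^{\rm b})/\sqrt2$ satisfies (2). The density of $Z$ is a product over $t$ of two Gaussian densities. At a fixed $z$, one of them depends only on red sentences and the other only on blue ones. ∎

The following lemma is the main step.

**Lemma 2.** *Let $U=(u_1,\dots,u_m)$ and $V=(v_1,\dots,v_m)$ consist of $2m$ independent variables. Suppose that $U$ and $V$ are also conditionally independent given $Z$. Let $\phi_i=\phi_i(u_i,v_i)$ be bounded vectors of mean zero. Then*

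$$\Big\|\mathbb E\Big[\sum_i\phi_i\,\Big|\,Z\Big]\Big\|^2\le\sum_i\Big(\big\|\mathbb E[\phi_i\mid Z,U_{-i},V]\big\|^2+\big\|\mathbb E[\phi_i\mid Z,U,V_{-i}]\big\|^2\Big),$$

*where the subscript $-i$ omits the $i$th entry.*

*Proof.* Consider the orthogonal projections

$$\mathsf P_i=\mathbb E[\,\cdot\mid Z,U_{\le i},V]\quad(0\le i\le m),\qquad \mathsf Q_i=\mathbb E[\,\cdot\mid Z,U,V_{\ge i}]\quad(1\le i\le m+1).$$

Given $Z$, the law of $(U,V)$ is a product. Each $\mathsf P_i$ acts on its first factor and each $\mathsf Q_j$ on its second, so they all commute. Hence

$$\mathsf D_i=(\mathsf P_i-\mathsf P_{i-1})(\mathsf Q_i-\mathsf Q_{i+1}),\qquad 1\le i\le m,$$

are mutually orthogonal projections. They are also orthogonal to $\mathsf P_0\mathsf Q_{m+1}=\mathbb E[\,\cdot\mid Z]$.

If $l<i$, then $\mathsf P_i\phi_l=\mathsf P_{i-1}\phi_l=\phi_l$. If $l>i$, then $\mathsf Q_i\phi_l=\mathsf Q_{i+1}\phi_l=\phi_l$. In both cases $\mathsf D_i\phi_l=0$. Since $\mathsf P_i\phi_i=\mathsf Q_i\phi_i=\phi_i$, the sum $\Phi=\sum_l\phi_l$ satisfies

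$$\mathsf D_i\Phi=(I-\mathsf P_{i-1})(I-\mathsf Q_{i+1})\phi_i .$$

Expanding the product of commuting projections, and dropping the nonnegative term $\|\mathsf P_{i-1}\mathsf Q_{i+1}\phi_i\|^2$, gives

$$\|\mathsf D_i\Phi\|^2\ge\|\phi_i\|^2-\|\mathsf P_{i-1}\phi_i\|^2-\|\mathsf Q_{i+1}\phi_i\|^2 .$$

The $\phi_i$ are independent and centered, so $\|\Phi\|^2=\sum_i\|\phi_i\|^2$. By Bessel's inequality,

$$\|\mathbb E[\Phi\mid Z]\|^2\le\|\Phi\|^2-\sum_i\|\mathsf D_i\Phi\|^2\le\sum_i\big(\|\mathsf P_{i-1}\phi_i\|^2+\|\mathsf Q_{i+1}\phi_i\|^2\big).$$

Conditioning on more variables can only increase each term on the right. ∎

**Lemma 3.** *Let $\tau(\mu)=\Pr(|\xi|\le\mu/2)$ for $\xi\sim N(0,1)$. For every $K\in\mathcal K_{\rm bit}$ there is $K'\succeq\tau(\mu)^2K$ in the closed convex hull of the information matrices of one-step probes with budget $\mu$. Both $\mathcal K_{\rm bit}$ and $\mathcal K_\mu$ contain a positive definite matrix.*

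*Proof.* Given $h(y)\in\{\pm1\}$, use the probe $Z=\frac\mu2h(y)+\xi$. It satisfies $\mathbb E[\operatorname{sign}Z\mid y]=\tau h(y)$. For $w\in\mathbb R^D$ let $f=\langle w,T_\psi h(x)\rangle\operatorname{sign}Z$. Then

$$\mathbb E_\otimes f^2=w^\top K_hw,\qquad \mathbb E_\otimes[f\,\langle w,\psi\rangle]=\tau\, w^\top K_hw .$$

Since $f$ is a function of $(Z,x)$, the Cauchy–Schwarz inequality gives $\operatorname{Cov}(\mathbb E_\otimes[\psi\mid Z,x])\succeq\tau^2K_h$. The case of $h(x)$ is symmetric. The claim passes to convex combinations, and to limits by compactness.

If $w^\top K_hw=0$ for all $h$, then $\langle w,\psi\rangle=0$ almost everywhere, so $w=0$. A matrix of maximal rank in the convex set $\mathcal K_{\rm bit}$ is therefore positive definite. ∎

### A.2 Proof of the lower bound

We prove a statement that serves both theorems. Taking $\mathcal K=\mathcal K_{\sqrt2\mu}$ gives the lower bound of Theorem 1.

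**Proposition 2.** *Let $\mathcal K$ be a compact convex set of positive semidefinite matrices that contains a positive definite one. Suppose that every information matrix $K$ of a probe with budget $\sqrt2\mu$ satisfies, for all symmetric $A$,*

$$\operatorname{tr}(A^2K)\le s(A):=\max_{K'\in\mathcal K}\operatorname{tr}(A^2K')+\frac{B^2\|A\|_{\rm op}^2}{n}. \tag{5}$$

*Then $\mathcal E_\mu\ge\min\{\mathcal R(\mathcal K),B^{-2}\}/(36\cdot358)$.*

*Proof.* We bound the average loss under a prior that does not depend on the procedure. We may therefore fix the procedure's own randomness.

**Step 1: The hardest directions.** Let $K_*$ attain $\mathcal R=\mathcal R(\mathcal K)$, and put $A=(n_{\rm in}I+n_{\rm out}K_*)^{-1}$. Then $\|A\|_{\rm op}\le\operatorname{tr}A=\mathcal R$.

Differentiating (4) along the segment from $K_*$ to $K'\in\mathcal K$ gives $n_{\rm out}\operatorname{tr}(A^2K')\le n_{\rm out}\operatorname{tr}(A^2K_*)$. This is the optimality condition of experimental design (Kiefer, 1974). It implies

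$$n_{\rm in}\operatorname{tr}A^2+n_{\rm out}\,s(A)\le\mathcal R+B^2\mathcal R^2. \tag{6}$$

**Step 2: A bound on the score.** Fix $\theta$. The density $f_\theta(o)$ of the record is positive and polynomial in $\theta$. Its score is

$$S=\nabla_\theta\log f_\theta(O)=\mathbb E\Big[\sum_i\frac{\psi(x_i,y_i)}{p_\theta(x_i,y_i)}\,\Big|\,O\Big].$$

Because $p_\theta\ge\frac14$, each pair can be generated as follows. Draw a flag $\beta_i\sim\text{Bernoulli}(\frac14)$. If $\beta_i=1$, draw the pair from $\nu\otimes\nu'$. Otherwise draw it from the density $\frac43(p_\theta-\frac14)$.

Then $\mathbb E[\beta_i\mid x_i,y_i]=1/(4p_\theta)$, and $O$ depends on the flags only through the corpus. With $\phi_i=A\psi(x_i,y_i)$ we obtain

$$AS=4\,\mathbb E\Big[\sum_i\beta_i\phi_i\,\Big|\,O\Big]. \tag{7}$$

The terms $\beta_i\phi_i$ are independent and centered. The sum over the in-context pairs therefore has squared norm $\frac14n_{\rm in}\operatorname{tr}A^2$.

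The split pairs are the edges of a loopless multigraph on the examples. Every such graph has a cut containing at least half of its edges. Removing such cuts repeatedly partitions the split pairs into sets $I_1,I_2,\dots$ with $|I_j|\le2^{1-j}n_{\rm out}$. Each $I_j$ comes with a two-coloring of the examples that separates all of its pairs.

Fix $j$, and let $Z$ be the record that Lemma 1 provides for this coloring. Condition on all flags, and on all sentences except those of the flagged pairs in $I_j$. The remaining sentences are independent. By the factorization in Lemma 1, the red ones are independent of the blue ones given $Z$. So Lemma 2 applies.

Each term on the right side of Lemma 2 conditions on all pairs but one. Fixing those pairs turns $Z$ into a probe with budget $\sqrt2\mu$. The term is thus an average of values $\operatorname{tr}(A^2K)$ over information matrices $K$, and is at most $s(A)$ by (5). Since $O$ is a function of $Z$, Jensen's inequality gives

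$$\Big\|\mathbb E\Big[\sum_{i\in I_j}\beta_i\phi_i\,\Big|\,O\Big]\Big\|^2\le\frac{|I_j|}4\cdot2s(A).$$

Now apply the triangle inequality to (7), using $\sum_j\sqrt{|I_j|}\le(2+\sqrt2)\sqrt{n_{\rm out}}$:

$$\|AS\|\le2\sqrt{n_{\rm in}\operatorname{tr}A^2}+9.7\sqrt{n_{\rm out}\,s(A)} .$$

By the Cauchy–Schwarz inequality and (6), for every $\theta$,

$$\|AS\|^2\le100\,(\mathcal R+B^2\mathcal R^2). \tag{8}$$

**Step 3: From the score to the loss.** Given $\hat q$, let $\hat\theta$ minimize the $L^2(\nu\otimes\nu')$ distance between $\sqrt{p_{\hat\theta}}$ and $\sqrt{\hat q}$ over the parameter ball. The excess loss is a KL divergence, so it is at least $\|\sqrt{p_\theta}-\sqrt{\hat q}\|^2$. Using $p_\theta,p_{\hat\theta}\le\frac94$,

$$|\hat\theta-\theta|^2=\|p_{\hat\theta}-p_\theta\|^2\le9\|\sqrt{p_{\hat\theta}}-\sqrt{p_\theta}\|^2\le36\,\|\sqrt{p_\theta}-\sqrt{\hat q}\|^2. \tag{9}$$

We finish with the van Trees argument (Gill & Levit, 1995). Work in an eigenbasis of $A$, with eigenvalues $a_l$, and put $w_l^2=a_l/(16B^2\mathcal R)$. Let the prior $\rho$ have independent coordinates with densities $w_l^{-1}\cos^2(\pi\theta_l/2w_l)$ on $[-w_l,w_l]$.

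The prior is supported in the parameter ball, since $\sum_lw_l^2=1/(16B^2)$. Its $l$th coordinate has Fisher information $\pi^2/w_l^2$, so

$$\mathbb E|A\nabla\log\rho|^2=16\pi^2B^2\mathcal R^2 .$$

Integration by parts in $\theta$ gives

$$\mathbb E\big\langle\hat\theta-\theta,\ A(S+\nabla\log\rho)\big\rangle=\operatorname{tr}A=\mathcal R .$$

The vectors $AS$ and $A\nabla\log\rho$ are orthogonal in $L^2$, because $\mathbb E[S\mid\theta]=0$. By the Cauchy–Schwarz inequality and (8),

$$\mathbb E|\hat\theta-\theta|^2\ge\frac{\mathcal R^2}{100\,\mathcal R+258\,B^2\mathcal R^2}\ge\frac{\min\{\mathcal R,B^{-2}\}}{358}.$$

Together with (9), this proves the proposition. ∎

## B Upper bound on the loss

The KL divergence is at most the $\chi^2$ divergence. Hence for $\hat\theta$ in the parameter ball, the model $p_{\hat\theta}$ has excess loss at most $4|\hat\theta-\theta|^2$. Taking $\hat\theta=0$ gives $\mathcal E_\mu\le B^{-2}$.

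For the other bound, choose a finite mixture $\bar K$ of information matrices of probes with budget $\mu/2$, such that $J=n_{\rm in}I+n_{\rm out}\bar K$ satisfies $\operatorname{tr}J^{-1}\le2\mathcal R'$.

**The procedure.** For each split pair, independently draw a component of the mixture. Run its probe on coordinates reserved for that pair, and call the record $Z_i$. According to the component drawn, let $s_i$ be $\mathbb E_\otimes[\psi\mid Z_i,x_i]$ or $\mathbb E_\otimes[\psi\mid Z_i,y_i]$. For an in-context pair let $s_i=\psi(x_i,y_i)$.

In each case $|s_i|\le B$, and $s_i$ is a function of the history and of one example. A last step on fresh coordinates therefore observes

$$\frac\mu{4B}\sum_is_i+\xi .$$

One sentence changes this step by at most $\mu/2$, so (3) holds for the whole procedure. Every step is the gradient of a loss that is linear in the coordinates being written.

**The estimate.** Let $W=\sum_is_i+(4B/\mu)\xi$. The $s_i$ are independent. Each is a conditional expectation of $\psi$, so $\mathbb E_\otimes[s_i\psi^\top]=\mathbb E_\otimes[s_is_i^\top]$. This matrix is $I$ for an in-context pair and $\bar K$ for a split pair. By (1) and $p_\theta\le\frac94$,

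$$\mathbb E_\theta W=\mathbb E_{\theta=0}W+J\theta,\qquad \operatorname{Cov}_\theta W\preceq\frac94J+\frac{16B^2}{\mu^2}I .$$

Let $\hat\theta$ be the projection of $J^{-1}(W-\mathbb E_{\theta=0}W)$ onto the parameter ball. Then

$$\mathbb E|\hat\theta-\theta|^2\le\frac94\operatorname{tr}J^{-1}+\frac{16B^2}{\mu^2}\operatorname{tr}J^{-2}\le\frac92\mathcal R'+\frac{64B^2\mathcal R'^2}{\mu^2}.$$

This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Technical lemmas

The first lemma is the usual composition bound for Gaussian noise (Bun & Steinke, 2016).

**Lemma 4.** *Let $f,f'$ be the densities of the record of a deterministic procedure with budget $\kappa$, on two corpora that differ in one sentence. Then $\mathrm{KL}(f\,\|\,f')\le\kappa^2/2$, and $\int f^qf'^{1-q}\le e^{q(q-1)\kappa^2/2}$ for all $q\ge1$.*

*Proof.* Let $\delta_t$ be the difference between the two means at step $t$. It is a function of the history, and $\sum_t|\delta_t|^2\le\kappa^2$. The chain rule gives the first claim. For the second, under $f'$ we have

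$$(f/f')^q=\exp\Big(\sum_t\big(q\langle\delta_t,\xi_t\rangle-\tfrac{q^2}2|\delta_t|^2\big)\Big)\cdot\exp\Big(\tfrac{q(q-1)}2\sum_t|\delta_t|^2\Big),$$

and the first factor has mean one. ∎

The second is the little Grothendieck inequality, with the argument of Rietz (1974).

**Lemma 5.** *Let $\phi(x,y)\in\mathbb R^D$ be bounded, and let $v(y)$ take values in the unit ball of a separable Hilbert space. Then*

$$\int\Big|\int\phi(x,y)\otimes v(y)\,d\nu'(y)\Big|^2d\nu(x)\le\frac\pi2\sup_{h(y)\in\{\pm1\}}\|T_\phi h\|^2 .$$

*Proof.* By monotone convergence we may assume that the space has finite dimension. For a standard Gaussian vector $\zeta$, put $h_\zeta(y)=|v(y)|\operatorname{sign}\langle\zeta,v(y)\rangle$. Then $\mathbb E[h_\zeta(y)\zeta]=\sqrt{2/\pi}\,v(y)$.

The coordinates of $\zeta$ are orthonormal. By Bessel's inequality, the left side is at most $\frac\pi2\,\mathbb E_\zeta\|T_\phi h_\zeta\|^2$. Finally, $h_\zeta$ is the average of the $\pm1$-valued functions $\operatorname{sign}(h_\zeta-u)$ over $u\in[-1,1]$, and $\|T_\phi h\|^2$ is convex in $h$. ∎

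### C.2 Replacing a probe by one bit

**Lower bound.** By Proposition 2, it suffices to verify (5) for $\mathcal K=\Gamma\mathcal K_{\rm bit}$. Take a probe with budget $\sqrt2\mu$, and let $\bar f$ be the density of its record when $x$ and $y$ are independent.

By Lemma 1, the density of $Z$ given $(x,y)$ can be written as $\bar f(z)F_z(x)G_z(y)$, where $\int F_z\,d\nu=\int G_z\,d\nu'=1$. The density of $Z$ given $x$ alone is then $\bar f(z)F_z(x)$, and similarly for $y$. Lemma 4 and the joint convexity of $(a,b)\mapsto a^qb^{1-q}$ give, for all $x,y$ and $q\ge1$,

$$\int\bar f\,F_z(x)^q\,dz\le e^{q(q-1)\mu^2},\qquad \int\bar f\,G_z(y)^q\,dz\le e^{q(q-1)\mu^2}. \tag{10}$$

Let $\phi=A\psi$, and let $K$ be the information matrix that conditions on $(Z,x)$. The other one is symmetric. We have

$$\operatorname{tr}(A^2K)=\iint\bar f(z)\,F_z(x)\,|T_\phi G_z(x)|^2\,d\nu(x)\,dz .$$

Put $\ell=\mu^2+2\mu\sqrt{\log n}$, and split the integral according to whether $F_z(x)\le e^\ell$.

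On the first part, bound $F_z(x)$ by $e^\ell$. Since $T_\phi1=0$, we may replace $G_z$ by $G_z-1$. By (10) with $q=2$, the function $z\mapsto G_z(y)-1$ has squared norm at most $e^{2\mu^2}-1$ in $L^2(\bar f)$, for every $y$. Lemma 5, applied in this Hilbert space, bounds the first part by

$$e^\ell\,(e^{2\mu^2}-1)\,\frac\pi2\,\sup_h\operatorname{tr}(A^2K_h)\le\Gamma\max_{K'\in\mathcal K_{\rm bit}}\operatorname{tr}(A^2K').$$

On the second part, use $|T_\phi G_z|\le B\|A\|_{\rm op}$. With $q=1+\sqrt{\log n}/\mu$, inequality (10) gives

$$\int\bar f\,F_z(x)\,\mathbf 1\{F_z(x)>e^\ell\}\,dz\le e^{-(q-1)\ell+q(q-1)\mu^2}=\frac1n .$$

Adding the two parts proves (5).

**Upper bound.** We have $\tau(\mu/2)^2\ge\min\{1,\mu^2\}/30$. By Lemma 3, the mixture in appendix B can be chosen from one-step probes so that

$$\operatorname{tr}J^{-1}\le60\,\mathcal R\big(\min\{1,\mu^2\}\,\mathcal K_{\rm bit}\big).$$

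These probes run in parallel, so the procedure has two steps. ∎

## D Proofs for section 3

**Proof of Corollary 1.** For a probe with budget $\mu$, the sentences are independent given $Z$. Hence $\mathbb E_\otimes[\psi\mid Z,x]=x\otimes\bar y$, where $\bar y=\mathbb E[y\mid Z]$.

The coordinates of $y$ are independent. Pinsker's inequality in each coordinate, followed by Lemma 4 and convexity, gives

$$\mathbb E|\bar y|^2\le2\sum_lI(y_l;Z)\le2I(y;Z)\le\mu^2 .$$

By symmetry, every $K\in\mathcal K_\mu$ has trace at most $d\min\{\mu^2,d\}$. The lower bound on $\mathcal R(\mathcal K_\mu)$ follows from $\operatorname{tr}J^{-1}\ge D^2/\operatorname{tr}J$.

Conversely, the probe $Z=\frac{\mu}{2\sqrt d}\,y+\xi$ has budget $\mu$ and information matrix $(\mathbb E\bar y_1^2)\,I$. Moreover,

$$\mathbb E\bar y_1^2\ge\big(\mathbb E[y_1\operatorname{sign}Z_1]\big)^2=\tau(\mu/\sqrt d)^2\asymp\min\{1,\mu^2/d\}.$$

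The statement about $\mathcal E_\mu$ now follows from Theorem 1. ∎

**Proof of Proposition 1.** A $\pm1$-valued function $h$ has norm one, so $K_h\le\lambda^2$. This is the lower bound.

For the upper bound, let $\tilde\psi$ be a sum of $s$ products with $|\tilde\psi-\psi|\le\frac12$. Write $\tilde\psi=\langle u(x),v(y)\rangle$, where $u$ has at most $s$ coordinates and they are orthonormal in $L^2(\nu)$. Then $|v(y)|=\|\tilde\psi(\cdot,y)\|\le B+\frac12$. By the Cauchy–Schwarz inequality and Lemma 5,

$$\frac12\le\mathbb E_\otimes[\psi\tilde\psi]=\int\Big\langle u(x),\int\psi(x,y)v(y)\,d\nu'\Big\rangle d\nu\le\sqrt s\,\Big(B+\frac12\Big)\sqrt{\frac{\pi}{2r}} .$$

Rearranging gives the claim. ∎

**Proof of Corollary 2.** We use a rapidly oscillating function of an inner product, as Daniely (2017) did for depth separation.

*The network.* In the architecture of Levine et al. (2022, eq. 1), a layer is a sum of heads. A head maps the vector $z^i$ at position $i$ to $\sum_j\alpha(z^i,z^j)\,Vz^j$. With two heads and width $2d+2$, the bilinear form $\alpha$ and the linear map $V$ are arbitrary of rank at most $d+1$.

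Write vectors as $(a,b,u,c)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R$, with primes marking the second argument of $\alpha$. Embed the two sentences as $(x,0,0,1)$ and $(0,y,0,1)$.

- In layer 1, both heads use $\alpha=cc'$, with values $(a,0,0,c/2)$ and $(0,b,0,0)$. Both positions become $(x,y,0,1)$. They agree from then on, so each later sum over $j$ gives a factor 2.
- In every later layer, head 2 uses $\alpha=cc'$ and value $(0,0,0,c/2)$. This keeps $c=1$.
- In layer 2, head 1 uses $\alpha=\langle a,b'\rangle$ and value $(0,0,c/2,0)$. This sets $u=\langle x,y\rangle=:\cos\vartheta$.
- In layers $3,\dots,L$, head 1 uses $\alpha=4uu'-3cc'$ and value $(0,0,u/2,0)$. This maps $u$ to $4u^3-3u$, which triples the angle.

After rescaling the last layer, the output is $\psi=\sqrt2\cos m\vartheta$ with $m=3^{L-2}$.

*The spectrum.* The angle $\vartheta$ has density proportional to $\sin^{d-2}\vartheta$ on $[0,\pi]$. By the Funk–Hecke formula, $T_\psi$ acts on spherical harmonics of degree $l$ as a scalar

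$$\lambda_l\propto\int_0^\pi\cos(m\vartheta)\,P_l(\cos\vartheta)\sin^{d-2}\vartheta\,d\vartheta,$$

where $P_l$ is a polynomial of degree $l$. Since $d$ is even, $P_l(\cos\vartheta)\sin^{d-2}\vartheta$ is a cosine polynomial of degree $l+d-2$. Thus $\lambda_l=0$ unless $l+d-2\ge m$.

In particular $\lambda_0=0$, so both conditional means of $\psi$ vanish. The same argument gives $\mathbb E_\otimes\cos2m\vartheta=0$, so $\mathbb E_\otimes\psi^2=1$.

The harmonics of degree $l$ have dimension $N_l=\binom{l+d-2}{d-2}+\binom{l+d-3}{d-2}$, and $\sum_lN_l\lambda_l^2=1$. Hence $\lambda_l^2\le1/\binom m{d-2}$ for every $l$. Proposition 1 gives the bound on $r$.

*The loss.* The hypothesis gives

$$\Gamma n\le2\exp\big((\sqrt{\log n}+2\mu)^2\big)\le2r .$$

Therefore $\mathcal R(\Gamma\mathcal K_{\rm bit})=1/(n_{\rm in}+\Gamma n_{\rm out}/r)\ge1/(n_{\rm in}+2)$, and Theorem 2 gives the lower bound. The upper bound follows from Theorem 1, since $\mathcal R'\le1/n_{\rm in}$ and $B^{-2}=\frac12$. ∎
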